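# Responsive Regular Bisimulations of Stable Linear Systems and the Hyperbolic Case of Lehmer's Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact finite state models of the system $x_{t+1}=Ax_t+Bu_t$, where $A$ is invertible and Schur stable and the input alphabet is finite and contains zero. The models are regular finite uniform bisimulations that are *responsive*, meaning that no input word makes the model ignore all later inputs. We ask whether such a model forces the system to contract volume at a definite rate. We prove that a bound $|\det A|\le 1-c$, with $c>0$ independent of the dimension and the alphabet, holds if and only if Lehmer's conjecture holds for monic integer polynomials with no root on the unit circle. For controllable systems with alphabet $\{-N,\dots,N\}^m$ and $N\ge 65/|\det A|$, we give necessary and sufficient conditions for the existence of responsive models and of arbitrarily fine ones. This threshold is optimal up to an absolute factor in every dimension.

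## 1 Introduction

A finite bisimulation replaces a dynamical system by a finite state machine with no approximation error. Such models are known for o-minimal hybrid systems [2], for certain controllable linear systems [3], and for stable switched systems [4].

Fan and Tarraf [1] asked when they exist for linear systems with a finite input alphabet. They introduced regular finite uniform bisimulations, and constructed one whenever $A$ is Schur stable and the closure of the set of forced responses is disconnected. Their necessary condition, obtained under additional hypotheses, is $\rho(A)\le1$. They left the gap between these conditions open. It contains every stable system whose forced responses have connected closure.

We show that this gap contains a case of Lehmer's problem on Mahler measures [18]. For invertible Schur stable systems whose alphabet contains zero:

1. We construct arbitrarily fine regular bisimulations for integer alphabets when $(A,B)$ is controllable and satisfies an arithmetic condition. No disconnectedness is needed.
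2. We prove the converse for controllable systems with alphabet $\{-N,\dots,N\}^m$, $N\ge65/|\det A|$. In the same range we characterize the existence of a responsive regular bisimulation.
3. For an arbitrary alphabet and $|\det A|\ge1-10^{-8}$, we extract an integer polynomial of Mahler measure in $(1,1/|\det A|]$ from any responsive regular bisimulation.
4. We deduce that a universal determinant gap for these bisimulations is equivalent to Lehmer's conjecture for polynomials with no root on the unit circle. We obtain the gap unconditionally when $A$ has real spectrum or rational entries.

*Paper Organization*: Section 2 gives the definitions, and Section 3 poses the problems and discusses earlier work. Section 4 states the results and Section 5 describes the construction. The proofs are in Section 6, followed by examples and conclusions. The Appendix states the theorems that we quote.

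*Notation*: We write $\mathbb N=\{0,1,\dots\}$ and $\mathcal U_N=\{-N,\dots,N\}^m$. The Euclidean and $\ell^2$ norms are denoted by $|\cdot|$, and sums of sets are Minkowski sums. A set is *uniformly discrete* if the distances between its distinct points are bounded away from zero.

A monic polynomial $P\in\mathbb Z[z]$ is *hyperbolic* if it has no root on the unit circle and at least one root outside it. We write $P_+$ for the monic real factor of $P$ formed by the roots outside the circle, with multiplicity. The *Mahler measure* of $P$ is $\mathcal M(P)=|P_+(0)|$.

## 2 Finite Uniform Bisimulations

### 2.1 Basic Notions

Consider
$$x_{t+1}=f_{u_t}(x_t)=Ax_t+Bu_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathcal U,\tag{1}$$
where $\mathcal U\subset\mathbb R^m$ is finite and $0\in\mathcal U$. A set $\mathcal S$ is *invariant* if $f_u(\mathcal S)\subset\mathcal S$ for all $u\in\mathcal U$.

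**Definition 1** ([1]). A *finite uniform bisimulation* on an invariant set $\mathcal S$ is an equivalence relation with finitely many classes, at least two, such that $x\sim x'$ implies $f_u(x)\sim f_u(x')$ for all $u\in\mathcal U$. It is *regular* if each class lies in the closure of its interior.

We shorten "regular finite uniform bisimulation on some invariant set" to *regular bisimulation*. The classes may be unbounded, disconnected or fractal.

### 2.2 Responsive Finite State Models

For a word $w=u_1\cdots u_k$, let $f_w=f_{u_k}\circ\dots\circ f_{u_1}$, and let $\tau(w)$ be the map induced by $f_w$ on the classes. These are the transition maps of the finite state model. Note that $\tau(v)$ and $\tau(w)$ determine $\tau(vw)$.

Every Schur stable system has a regular bisimulation of an uninformative kind. In a norm for which $A$ is a contraction, take a large ball and a shell of unit width around it. Every input sends both classes into the ball. The next definition excludes such models.

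**Definition 2.** A bisimulation is *responsive* if for every word $s$ there are words $v,w$ of equal length with $\tau(sv)\ne\tau(sw)$.

The bisimulations returned by the algorithms of [1] are regular and responsive.

## 3 Problem Setup and Formulation

### 3.1 Systems of Interest & Problem Statement

Unless stated otherwise, $A$ is Schur stable and invertible. We put
$$\mu=1/|\det A|,\qquad \chi(z)=\det(zI-A^{-1}).$$
The singular case is simple: if $\eta A=0$ and $\eta B\mathcal U\ne\{0\}$ for a row vector $\eta$, the closure of the forced responses is disconnected and [1] applies.

**Problem 1.** When does (1) have a responsive regular bisimulation?

**Problem 2.** When does (1) have *arbitrarily fine* regular bisimulations, that is, ones whose largest class diameter is arbitrarily small?

These are the two problems of [1], phrased so that transient shells do not answer them. The construction in [1] relies on contraction to separate the forced responses, which suggests a third question.

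**Problem 3.** Is there $c>0$ such that every system (1) with a responsive regular bisimulation satisfies $|\det A|\le1-c$, whatever its dimension and alphabet?

### 3.2 Comparison with Existing Work

- In one dimension, Pisot numbers govern the discreteness of sums of powers with bounded integer coefficients [5, 6, 7]. They also arise in quantized controllability [9], finite orbits of overlapping maps [10] and numeration automata [11]. We use two ideas from this literature: adding small sums with disjoint supports [8, 5], and assigning different time instants to different tasks [5].
- In higher dimensions, families of algebraic conjugates play the same role for Meyer sets and self-affine tilings [12, 13]. Lemma 5 uses the lattice lifting method of that theory. Here the discreteness must first be derived from the bisimulation.
- Splitting time into $n$ residue classes gives dimension-dependent thresholds, such as the condition $|\det A|\ge2^{-1/n}$ in [14]. To avoid this we adapt the induction of Karingula and Lovett [16], which simplifies the proof of the Komlós conjecture by Guo, Fang and Lu [15]. We then split time using the theorem of Marcus, Spielman and Srivastava [17].
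- Lehmer's problem has known connections with the entropy of group automorphisms [19] and the growth of linear groups [20]. We know of no earlier connection with bisimulation.

## 4 Statement of Main Results

### 4.1 Sufficient Conditions and Construction

**Definition 3.** The pair $(A,B)$ is *arithmetic* if there are integer matrices $L\in\mathbb Z^{r\times r}$, $Z\in\mathbb Z^{r\times m}$ and a linear surjection $\Pi:\mathbb R^r\to\mathbb R^n$ such that
$$\Pi L=A^{-1}\Pi,\qquad \Pi Z=B,\qquad L|_{\ker\Pi}\ \text{is Schur stable}.$$
A *quotient* of $(A,B)$ is the pair induced on $\mathbb R^n/G$, where $G\neq\mathbb R^n$ is an $A$-invariant subspace.

**Remark 1.** If $(A,B)$ is arithmetic, the characteristic polynomial $P$ of $L$ is hyperbolic and $P_+=\chi$. For a controllable single-input pair the converse holds. Indeed, if $\chi=P_+$, let $L$ be multiplication by $z$ on $\mathbb R[z]/(P)$, let $Z=1$, and set $\Pi(z^j)=A^{-j}B$. Such a pair therefore has an arithmetic quotient exactly when $P_+$ divides $\chi$ for some hyperbolic $P$.

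**Theorem 1.** Let $(A,B)$ be controllable and arithmetic, with $\mathcal U\subset\mathbb Z^m$ and $B\mathcal U\ne\{0\}$. Let $\mathcal S_0$ be a nonempty bounded open invariant set, and let $\delta>0$. Then an open dense invariant subset of $\mathcal S_0$ carries a responsive regular bisimulation with all class diameters less than $\delta$.

### 4.2 Necessary Conditions

**Theorem 2.** Let $(A,B)$ be controllable and let $\mathcal U=\mathcal U_N$ with $N\ge65/|\det A|$.

(i) A responsive regular bisimulation exists if and only if $(A,B)$ has an arithmetic quotient.

(ii) Arbitrarily fine regular bisimulations exist if and only if $(A,B)$ is arithmetic.

The next result needs neither controllability nor any structure in the alphabet.

**Theorem 3.** Suppose that $|\det A|\ge1-10^{-8}$ and that (1) has a responsive regular bisimulation. Then $P_+$ divides $\chi$ for some irreducible hyperbolic polynomial $P$. In particular, $1<\mathcal M(P)\le1/|\det A|$.

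### 4.3 The Determinant Gap

Define
$$\mathcal L=\inf\{\mathcal M(P):P\text{ hyperbolic}\}.$$
The polynomial $z^3-z-1$ shows that $\mathcal L<1.325$. Lehmer's conjecture for hyperbolic polynomials is the assertion $\mathcal L>1$. To our knowledge it is open.

Let $d^*$ be the supremum of $|\det A|$ over all Schur stable systems (1), of any dimension and alphabet, that have a responsive regular bisimulation.

**Theorem 4.** We have
$$1/\mathcal L\ \le\ d^*\ \le\ \max\{1/\mathcal L,\ 1-10^{-8}\}.$$
Hence Problem 3 has an affirmative answer if and only if $\mathcal L>1$. The same bounds hold if the alphabet is restricted to $\{0,1\}$. For controllable systems with alphabet $\mathcal U_N$, for any fixed $N\ge87$, the supremum is exactly $1/\mathcal L$.

**Corollary 1.** Suppose that (1) has a responsive regular bisimulation.

(i) If $A$ has real spectrum or rational entries, then $|\det A|<1-10^{-8}$.

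(ii) If $n\ge3$, then $|\det A|\le1-c(\log\log n/\log n)^3$, where $c>0$ is absolute.

## 5 Construction of the Bisimulations

A *digit set* is a finite set $D\subset\mathbb R^n$ containing $0$. Put
$$X_k(D)=\sum_{j=1}^kA^{-j}D,\qquad X(D)=\bigcup_kX_k(D),\qquad K(D)=\sum_{j\ge0}A^jD.$$
The set $K(B\mathcal U)$ is the closure of the forced responses. The sets $X_k(D)$ increase with $k$, and
$$A^{-k}K(D)=X_k(D)+K(D).\tag{2}$$
We call $D$ *full* if $0$ is an interior point of $K(D)$. In that case $X(D)+K(D)=\mathbb R^n$.

Under the hypotheses of Theorem 1, the bisimulation is built as follows.

1. Choose an integer $N\ge13\mu$ with $\mathcal U\subset\mathcal U_N$, and put $K=K(B\mathcal U_N)$.
2. Choose $\ell\ge1$ so that $A^\ell K$ has diameter less than both $\delta$ and $\max_{u\in\mathcal U}|Bu|$.
3. Let $\Theta$ be the set of finite sums $\sum_{j\ge1}A^{-j}Be_j$ with $e_j\in\mathcal U_N$ for $j\le\ell$ and $e_j\in\mathcal U_{2N}$ for $j>\ell$.
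4. Call the sets $A^\ell(K+t)$, $t\in\Theta$, *tiles*. Group together the points of $\mathcal S_0$ that belong to exactly the same tiles.
5. Take the nonempty interiors of these groups as the classes.

## 6 Derivation of Main Results

### 6.1 Rounding Real Inputs

Call $E\subset\mathbb N$ *$\sigma$-redundant* if for every $j\in\mathbb N$ there is a real sequence $v_j$, supported on $E\cap(j,\infty)$, such that
$$A^j+\sum_lv_j(l)A^l=0,\qquad |v_j|\le\sigma.\tag{3}$$

**Lemma 1.** Let $E$ be $\sigma$-redundant, let $E'=E\cap[j_0,\infty)$ for some $j_0\ge0$, and let $H>1$. For every bounded real sequence $(a_l)_{l\in E'}$ there are integers $e_l$ such that
$$\sum_{l\in E'}e_lA^l=\sum_{l\in E'}a_lA^l,\qquad |e_l-a_l|\le H+\frac{\pi H^2\sigma}{H-1}.$$

*Proof.* We run the induction of [16], with signs replaced by cosets of $\mathbb Z$.

*Claim.* Let $\varphi$ be a continuous, compactly supported probability density on $\mathbb R^d\times\{0,1\}^i$, with mean $\bar x$. Let $w_1,\dots,w_k\in\mathbb R^d$ satisfy
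$$\tfrac12\|\varphi(\cdot+2Hw_j)-\varphi\|_1\le1-1/H.$$
Then, for any real functions $\theta_j$, there are $h_j\in[-H,H]$ with $h_j\in\theta_j(h_1,\dots,h_{j-1})+\mathbb Z$ and $\bar x+\sum h_jw_j\in\operatorname{conv}\operatorname{supp}\varphi$.

We induct on $k$, for all $i$ at once. The case $k=0$ is clear. Put $w=Hw_k$ and define
$$\varphi'(x,0)=\tfrac12\max\{\varphi(x+w),\varphi(x-w)\},\qquad \varphi'(x,1)=\tfrac12\min\{\varphi(x+w),\varphi(x-w)\}.$$
This is a probability density with mean $(\bar x,\alpha)$, where $\alpha\ge1/(2H)$. Sorting two numbers does not increase $\ell^1$ distances, so $\varphi'$ satisfies the hypothesis for $w_1,\dots,w_{k-1}$.

Induction gives $h_1,\dots,h_{k-1}$ such that $(y,\alpha)$, with $y=\bar x+\sum_{j<k}h_jw_j$, is a convex combination of points of $\operatorname{supp}\varphi'$. The points $(x,1)$ in this combination have total weight $\alpha$, and for them both $x\pm w$ lie in $\operatorname{supp}\varphi$. For the points $(x,0)$, at least one of $x\pm w$ does. Hence $y+hw_k\in\operatorname{conv}\operatorname{supp}\varphi$ for all $h$ in a closed subinterval of $[-H,H]$ of length $2\alpha H\ge1$. That interval meets the required coset, which proves the claim.

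Let $R=\pi H^2\sigma/(H-1)$. As in [15, 21], take $\varphi=\psi^2$, where $\psi(x)=\prod_lR^{-1/2}\cos(\pi x_l/2R)$ on $[-R,R]^d$ and $\psi=0$ elsewhere. By Cauchy–Schwarz,
$$\tfrac12\|\varphi(\cdot+w)-\varphi\|_1\le\|\psi(\cdot+w)-\psi\|_2\le\|\partial_w\psi\|_2=\frac{\pi|w|}{2R}.$$
So the claim applies to the $v_j$, with both $j$ and $l$ restricted to the first $d$ elements of $E'$. Choose the cosets so that
$$e_l=a_l+h_l+\sum_{j\in E',\,j<l}h_jv_j(l)$$
is an integer. Then $|e_l-a_l|\le H+R$. A diagonal subsequence as $d\to\infty$ gives this for all $l\in E'$.

Finally, (3) yields $\sum(e_l-a_l)A^l=0$. The sums may be interchanged because $\sum(l+1)\|A^l\|<\infty$. ∎

**Lemma 2.** The set $\mathbb N$ is $\sqrt{\mu^2-1}$-redundant. If $D=B\mathcal U_{\lfloor13\mu\rfloor}$ and
$$\Omega=\Big\{\sum_{j\ge0}A^jBa_j:\ a_j\in\mathbb R^m,\ \|a_j\|_\infty\le\mu\Big\},$$
then $\frac15\Omega\subset K(D)$ and $2\Omega\subset K(D+D)$. In particular, $D$ is full if $(A,B)$ is controllable.

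*Proof.* Let $\lambda_i$ be the eigenvalues of $A$, with multiplicity, and put
$$\beta(z)=\pm\prod_{i=1}^n\frac{z-\lambda_i}{1-\bar\lambda_iz},\tag{4}$$
with the sign chosen so that $\beta(0)=1/\mu$. Its Taylor coefficients are real. They have $\ell^2$ norm one, since $|\beta|=1$ on the unit circle. By Cayley–Hamilton, $\mu A^j\beta(A)=0$, which is (3).

Apply Lemma 1 to each input coordinate with $H=2$. The rounding error is at most
$$2+4\pi\sqrt{\mu^2-1}\le\sqrt{4+16\pi^2}\,\mu<12.8\mu.$$
This gives both inclusions. Under controllability, $\Omega$ is a neighborhood of $0$. ∎

### 6.2 Derivation of Theorem 1

We verify the construction of Section 5. The tiles cover $\mathbb R^n$ because $B\mathcal U_N$ is full.

A point of $\Theta$ is the image under $\Pi$ of an integer vector $\sum L^jZe_j$. The space $\mathbb R^r$ is the direct sum of $\ker\Pi$ and the expanding subspace of $L$. The component of this vector in $\ker\Pi$ is uniformly bounded, and $\Pi$ is injective on the expanding subspace. Thus bounded sets contain finitely many points of $\Theta$, and only finitely many tiles meet $\mathcal S_0$.

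For $u\in\mathcal U$ and $t\in\Theta$, equation (2) gives
$$f_u^{-1}\big(A^\ell(K+t)\big)=\bigcup_{e\in\mathcal U_N}A^\ell\big(K+A^{-1}Be+A^{-1}t-A^{-\ell-1}Bu\big).$$
Every set on the right is a tile. Hence $f_u$ maps each group of step 4 into a single group. Being an open map, it sends interiors into interiors.

The union of the interiors is therefore invariant. It is dense in $\mathcal S_0$, since it omits only points on the boundaries of finitely many closed sets. The classes are open, and each lies in a tile. By step 2, some $u$ satisfies $\tau(su)\ne\tau(s0)$ for every word $s$. So there are at least two classes and the bisimulation is responsive. ∎

### 6.3 Three Lemmas for the Necessary Conditions

For $w=u_1\cdots u_k$ put $\xi(w)=\sum_{j=1}^kA^{-j}Bu_j$, so that
$$f_w(x)=A^k(x+\xi(w)).$$

**Lemma 3.** For every regular bisimulation there is $\epsilon>0$ with the following property. Let $\mathcal N_k$ be the open $\epsilon$-neighborhood of $X_k(B\mathcal U)$. The rule
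$$\tau_k(y)=\tau(w)\quad\text{if } w\in\mathcal U^k\text{ and }|y-\xi(w)|<\epsilon$$
defines a function on $\mathcal N_k$ that is constant on connected subsets.

*Proof.* Choose $\epsilon$ so that every class contains a ball of radius $2\epsilon$. Let $x$ be the center of such a ball. If $v,w\in\mathcal U^k$ and $|\xi(v)-\xi(w)|<2\epsilon$, then
$$f_v(x)=f_w(x+\xi(v)-\xi(w))\sim f_w(x).$$
Thus $\tau(v)=\tau(w)$, so $\tau_k$ is well defined and locally constant. ∎

The next lemma separates the directions in which $X(D)$ is discrete from those in which it contains arbitrarily dense clusters.

**Lemma 4.** For every digit set $D$ there is an $A$-invariant subspace $G$ such that:

(a) the image of $X(D)$ in $\mathbb R^n/G$ is uniformly discrete;

(b) for every bounded $C\subset G$ and $\epsilon>0$, there are $k$ and $x_0\in X_k(D)$ such that $x_0+C$ lies in the open $\epsilon$-neighborhood of $X_k(D)$.

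*Proof.* Write $X=X(D)$, and let $\Lambda$ be the closure of $X-X$. The sets $A^{-j}\Lambda$ decrease. Their intersection $G$ is closed and symmetric, and $AG=G$.

From $X_k(D)+A^{-k}X\subset X$ we get $(X-X)+G\subset\Lambda$, and hence $\Lambda+G\subset\Lambda$. Applying $A^{-j}$ and intersecting over $j$ gives $G+G\subset G$. So $G$ is a closed subgroup. Its identity component is an $A$-invariant subspace that is open in $G$. Since $A^jg\to0$ for each $g\in G$, this component is all of $G$.

(a) The image $\bar\Lambda$ of $\Lambda$ in $\mathbb R^n/G$ is closed, and $\bigcap_jA^{-j}\bar\Lambda=\{0\}$. Suppose that nonzero points $t_i\in\bar\Lambda$ tend to $0$. Let $j_i$ be the least $j$ with $|A^{-j}t_i|\ge1$. Then $j_i\to\infty$, and the bounded sequence $A^{-j_i}t_i$ has a nonzero limit point in $\bigcap_jA^{-j}\bar\Lambda$. This is a contradiction.

(b) Take a finite $\epsilon/2$-net $\{g_i\}\subset G$ of $C$. Each $g_i$ lies in $A^{-j}\Lambda$ for all $j$. We can therefore successively choose pairs $x_i,x_i'\in X$ with $|x_i'-x_i-g_i|<\epsilon/2$, such that different pairs use disjoint ranges of powers of $A^{-1}$. The point $x_0=\sum x_i$ and all the points $x_0+x_i'-x_i$ lie in $X_k(D)$ for large $k$. ∎

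**Lemma 5.** Let $D_1,D_2,D_3$ be full digit sets such that $X(D_1+D_2+D_3)$ is uniformly discrete. Let $B_1$ have the elements of $D_1$ as its columns. Then $(A,B_1)$ is arithmetic.

*Proof.* Put $Y_i=X(D_i)$. Every point of $\mathbb R^n$ is within a fixed distance $R$ of each $Y_i$. Write $Y\preceq Y'$ if $Y\subset Y'+F$ for a finite set $F$.

Let $\{i,j,l\}=\{1,2,3\}$. For $x\in Y_i+Y_j$, choose $y\in Y_l$ with $|x+y|\le R$. By discreteness, $x+y$ ranges over a finite set. Thus $Y_i+Y_j\preceq-Y_l$, and in particular $Y_i\preceq-Y_l\preceq Y_j$. It follows that
$$-Y_1\preceq Y_2\preceq Y_1,\qquad Y_1+Y_1\preceq Y_2+Y_3\preceq-Y_1\preceq Y_1.$$
So, if $\Gamma$ is the group generated by $Y_1$, there is a finite $F\subset\Gamma$ with
$$Y_1\pm Y_1\subset Y_1+F.\tag{5}$$

By (5), the set $Y_1-Y_1$ has finitely many elements of norm at most $2R+1$. Following the segment from $0$ to a point $y\in Y_1$ expresses $y$ as a sum of at most $|y|+1$ of them. Hence $\Gamma$ is finitely generated.

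Choose an isomorphism $\mathbb Z^r\to\Gamma$ and extend it to a linear surjection $\Pi:\mathbb R^r\to\mathbb R^n$. Since $A^{-1}\Gamma\subset\Gamma$ and $A^{-1}D_1\subset\Gamma$, there are integer matrices with $\Pi L=A^{-1}\Pi$ and $\Pi Z=A^{-1}B_1$.

By (5), a signed sum $t$ of $J\ge1$ elements of $Y_1$ is an element of $Y_1$ plus $J$ elements of $F$. Its preimage in $\mathbb Z^r$ therefore has norm $O(J+|t|)$.

For a finitely supported sequence $a$ of integer vectors, put $z(a)=\sum_{j\ge0}L^jZa_j$. Then $\Pi z(a)$ is a signed sum of at most $2(\#D_1)\|a\|_\infty$ elements of $Y_1$. Consequently
$$|z(a)|\le C\big(\|a\|_\infty+|\Pi z(a)|\big),\tag{6}$$
with $C$ independent of $a$. By homogeneity and continuity, (6) also holds for real $a$.

The vectors $z(a)$ span $\mathbb R^r$. By Cayley–Hamilton, each $y\in\mathbb R^r$ equals $z(a)$ for some $a$ supported on $[0,r)$ with $\|a\|_\infty=O(|y|)$.

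Suppose that $L|_{\ker\Pi}$ has an eigenvalue $\gamma$ with $|\gamma|\ge1$. Choose a complex eigenvector $\zeta$ with $y_0=\operatorname{Re}\zeta\ne0$. The vectors $y_i=\operatorname{Re}(\gamma^{-ri}\zeta)$ are bounded, and $L^{ri}y_i=y_0$. Concatenating the sequences that represent $y_0,\dots,y_{J-1}$ gives $z(a)=Jy_0$, with $\|a\|_\infty$ bounded independently of $J$. Since $\Pi y_0=0$, this contradicts (6).

So $L|_{\ker\Pi}$ is Schur stable. Replacing $\Pi$ by $A\Pi$ gives Definition 3. ∎

### 6.4 Derivation of Theorem 2

Sufficiency in (ii) is Theorem 1. For sufficiency in (i), apply Theorem 1 to the quotient and take preimages of the classes.

For necessity, take $D$ and $\Omega$ from Lemma 2. The sum of five copies of $D$ lies in $B\mathcal U$. Let $G$ be the subspace given by Lemma 4 for $D+D+D$. If $G\ne\mathbb R^n$, the quotient by $G$ is arithmetic by Lemma 5, because $D$ contains the columns of $B$. It remains to prove two claims.

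*If $G=\mathbb R^n$, no regular bisimulation is responsive.* Take $\epsilon$ from Lemma 3, and apply Lemma 4(b) to $C=K(D+D)$. For large $k$, equation (2) gives
$$x_0+2A^{-k}\Omega\subset x_0+C+X_k(D+D)\subset\mathcal N_k.$$
Also $x_0\in A^{-k}\Omega$ for large $k$. Since $\Omega$ is convex and symmetric, there is $k_0$ such that $A^{-k}\Omega\subset\mathcal N_k$ for all $k\ge k_0$. On this connected set, $\tau_k=\tau(0^k)$.

Let $u,u'\in\mathcal U$ satisfy $\|u'-u\|_\infty\le1$. By (3) and Lemma 2,
$$A^{-1}B(u'-u)=-\sum_{l\ge1}v_0(l)A^{l-1}B(u'-u)\in\Omega.$$
So some $w\in\mathcal U^k$ has $\tau(w)=\tau(0^k)$ and $|\xi(w)-A^{-k-1}B(u'-u)|<\epsilon$. The inequality says that $|\xi(wu)-\xi(0^ku')|<\epsilon$. Therefore
$$\tau(0^ku)=\tau(wu)=\tau(0^ku').$$
Moving through adjacent letters gives $\tau(0^ku)=\tau(0^{k+1})$ for every $u$ and every $k\ge k_0$. By induction, $\tau(0^{k_0}v)$ depends only on the length of $v$.

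*If $G\ne\{0\}$, regular bisimulations cannot be arbitrarily fine.* Fix a nonzero $g\in G\cap\frac15\Omega$. By (2), each point $y$ of the segment $A^{-k}[0,g]$ has the form $x+\kappa$, with $x\in X_k(D)$ and $\kappa\in K(D)$.

Since $x\equiv-\kappa$ modulo $G$, Lemma 4(a) leaves finitely many possible cosets $x+G$, over all $k$ and $y$. Choose a finite set $F\subset X(D)$ of representatives. For a suitable $x'\in F$,
$$y=(x-x')+(x'+\kappa),\qquad x'+\kappa\in C:=G\cap(F+K(D)).$$
For large $k$ we have $x-x'\in X_k(D+D)$.

Given a regular bisimulation, Lemma 4(b) now yields $x_0+A^{-k}[0,g]\subset\mathcal N_k$ for all large $k$. Hence there are $v,w\in\mathcal U^k$ with $\tau(v)=\tau(w)$ and $|\xi(v)-\xi(w)-A^{-k}g|<2\epsilon$. For $x\in\mathcal S$, the equivalent states $f_v(x)$ and $f_w(x)$ differ by a vector tending to $g$. Some class therefore has diameter at least $|g|$, and $g$ does not depend on the bisimulation. ∎

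### 6.5 Derivation of Theorem 3

The preceding proof divides the amplitude range of the input among several tasks. A general alphabet does not allow this, so we divide time instead.

**Lemma 6.** Let $|\det A|\ge1-10^{-8}$. For every sufficiently large $p$, the set $\mathbb N$ has a partition into four $p$-periodic sets, each of which is $0.01$-redundant.

*Proof.* With $\beta$ as in (4), put $g=\beta/(3-2\beta)=\sum_{l\ge0}g_lz^l$. This function is analytic near the closed unit disc and has real coefficients. We have $g(A)=0$ and $g_0=1/(3\mu-2)$, so $g_0^{-2}-1<10^{-7}$. On the unit circle, $|g|\le1$ and $\operatorname{Re}g\ge-1/5$.

Let $T$ be convolution with $(g_l)$ on $\ell^2(\mathbb Z)$, and put $Q=I-(T+T^*)/2$. Then $\|T\|\le1$. The symbol $q=1-\operatorname{Re}g$ of $Q$ takes values in $[0,6/5]$ and has mean $1-g_0<10^{-7}$.

Consider the transform
$$x\mapsto\Big(\sum_{j\equiv r\ (\mathrm{mod}\ p)}x_je^{ij\theta}\Big)_{r\in\mathbb Z/p},\qquad|\theta|\le\pi/p,$$
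which is unitary for normalized measure in $\theta$. It turns $Q$ into multiplication by the $p\times p$ circulant $Q_\theta$ with eigenvalues $q(e^{i(\theta+2\pi l/p)})$. It turns restriction to a $p$-periodic set into a coordinate projection independent of $\theta$. By continuity of $q$, for large $p$ we have $\|Q_\theta-Q_0\|\le0.01$, and the diagonal entries of $Q_0$ are at most $10^{-4}$.

Apply Theorem A of the Appendix to the columns of $(\frac56Q_0)^{1/2}$, with four parts. The principal submatrix of $Q_0$ on the union of any three parts has norm at most
$$\tfrac65\cdot3\cdot(0.51)^2<0.94.$$
Extend the parts periodically, and let $E$ be any one of them. Every real $x\in\ell^2(\mathbb Z)$ that vanishes on $E$ satisfies $\langle Qx,x\rangle\le0.95|x|^2$. Equivalently,
$$\langle Tx,x\rangle\ge|x|^2/20.\tag{7}$$

Fix $j\in\mathbb N$ and let $F=\{l>j:l\notin E\}$. Write $T\delta_j=g_0\delta_j+t$, where $\delta_j$ is the unit impulse at $j$. Then $t$ is supported on $(j,\infty)$ and $|t|^2\le1-g_0^2$.

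By (7) and the Lax–Milgram theorem, the compression of $T$ to $\ell^2(F)$ has an inverse of norm at most $20$. Choose $x\in\ell^2(F)$ with $|x|\le20|t|$ such that $t+Tx$ vanishes on $F$. As $T$ is lower triangular, $v_j=(t+Tx)/g_0$ is supported on $E\cap(j,\infty)$. Moreover,
$$|v_j|\le21\sqrt{g_0^{-2}-1}<0.01,$$
and
$$A^j+\sum_lv_j(l)A^l=g_0^{-1}g(A)\Big(A^j+\sum_lx_lA^l\Big)=0.\qquad∎$$

For a $0.01$-redundant set, Lemma 1 with $H=6/5$ has rounding error less than $1.43$. Thus, on such a set or any of its tails,
$$|a_l-\tfrac12|\le0.05\ \text{for all }l\quad\Longrightarrow\quad\sum a_lA^l=\sum e_lA^l\ \text{ for some } e_l\in\{0,1\}.\tag{8}$$

*Proof of Theorem 3.* Let $\Sigma$ be the finite set consisting of the eigenvalues of $A^{-1}$ and all Galois conjugates of the algebraic ones. Call a positive integer $p$ *good* if $z\mapsto z^p$ is injective on $\Sigma$. Every product of sufficiently large primes is good. For good $p$, Hermite interpolation shows that $A$ is a real polynomial in $A^p$.

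Fix a sufficiently large prime $p$, and take $E_1,\dots,E_4$ from Lemma 6. Apply Lemma 4 to the matrix $A^p$ and the digit set
$$D^{(i)}=\sum_{0\le j<p,\ j\notin E_i}A^jB\mathcal U.$$
The resulting subspace $G_i$ is $A$-invariant because $p$ is good.

**Step 1: some $G_i$ does not contain $B\mathcal U$.** Suppose that all four contain it. We show that the bisimulation is not responsive.

Fix $i$ and write $E=E_i$. Put $C_j=\sum_{l\in E,\,l\ge j}A^lB\mathcal U$ and $C=C_0$. Then $C$ is a compact subset of $G_i$ containing $0$.

We first show that $C$ is connected, following Hata's argument [22]. Let $j\in E$. Apply (8) on $E\cap(j,\infty)$ to the sequences $\frac12-v_j$ and $\frac12$. This gives
$$A^j=\sum_{l\in E,\,l>j}(e_l-e_l')A^l,\qquad e_l,e_l'\in\{0,1\}.$$
For $u,u'\in\mathcal U$ and $b=B(u'-u)$, it follows that
$$A^jBu+\sum_{l\in E,\,l>j}A^l(Bu+e_lb)=A^jBu'+\sum_{l\in E,\,l>j}A^l(Bu+e_l'b).$$
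So $C_j$ is a union of pairwise intersecting translates $A^jBu+C_{j+1}$. For $j\notin E$ we have $C_j=C_{j+1}$. The diameters of the $C_j$ tend to zero. Descending induction shows that, for every $\delta>0$, any two points of $C$ are joined by a chain in $C$ with steps less than $\delta$. Being compact, $C$ is connected.

Define the *age* of a letter in a word as the number of letters after it. Call a word *blank* if its length is divisible by $p$ and all its letters with ages in $E$ are zero. The set $X_k(D^{(i)})$, formed with $A^p$, consists of the points $\xi(s)$ for blank words $s$ of length $pk$.

Take $\epsilon$ from Lemma 3. By Lemma 4(b), there is a blank word $s_i$ with the following property. For each $c\in C$, some blank word $s'$ of the same length satisfies
$$|\xi(s')-\xi(s_i)-c|<\epsilon.\tag{9}$$

Let $v,w$ have the same length, divisible by $p$, and agree at all ages outside $E$. Let $v^0$ be their common blank version, and let $k$ be the length of $s_iv$. We claim that
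$$\xi(s_iv^0)+A^{-k}C\subset\mathcal N_k.\tag{10}$$
By periodicity, a point of $A^{-k}C$ has the form
$$A^{-k}\sum_{j\in E,\,j<k}A^jBu_j+c,\qquad c\in C.$$
Choose $s'$ as in (9). In the word $s'v^0$, replace the zero of age $j\in E$ by $u_j$. The image of the resulting word under $\xi$ is within $\epsilon$ of the required point, which proves (10).

The set in (10) is connected and contains $\xi(s_iv)$ and $\xi(s_iw)$. Lemma 3 gives
$$\tau(s_iv)=\tau(s_iw).\tag{11}$$

Now choose a word $s$ that contains each of $s_1,\dots,s_4$ at every position modulo $p$. Let $v,w$ be words of any equal length that agree at ages outside one set $E_i$. Write $s=s^-s_is^+$, with the length of $s^+v$ divisible by $p$. Applying (11) to $s^+v$ and $s^+w$ gives $\tau(sv)=\tau(sw)$.

Any two words of equal length are linked by four such changes. Thus $\tau(sv)$ depends only on the length of $v$, contrary to responsiveness.

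**Step 2: extracting the polynomial.** After relabeling, some element of $B\mathcal U$ has a nonzero image $b$ in $\mathbb R^n/G_4$. We work in the span $W$ of the vectors $A^jb$. For $i=1,2,3$ put
$$D_i=\sum_{0\le j<p,\ j\in E_i}A^j\{0,b\}.$$
Form the sets $X$ and $K$ with the matrix $A^p$. By Lemma 4(a), $X(D_1+D_2+D_3)$ is uniformly discrete. By (3), the vectors $A^lb$ with $l\in E_i$ span $W$. Hence (8) shows that $K(D_i)$ has an interior point in $W$, say
$$c_i=\sum_{j\ge0}A^{pj}d_{ij},\qquad d_{ij}\in D_i.$$

To obtain full digit sets, take a large prime $\ell$ and put
$$d_i^*=\sum_{j<\ell}A^{pj}d_{ij},\qquad D_i'=\Big(\sum_{j<\ell}A^{pj}D_i\Big)-d_i^*.$$
We have $0\in D_i'$. Formed with $A^{p\ell}$, the set $K(D_i')$ is the translate of $K(D_i)$ by $-(I-A^{p\ell})^{-1}d_i^*$. This vector tends to $-c_i$, so $D_i'$ is full for large $\ell$.

Similarly, $X_k(D_1'+D_2'+D_3')$ is a translate of $X_{k\ell}(D_1+D_2+D_3)$. The increasing union $X(D_1'+D_2'+D_3')$ is therefore uniformly discrete. Lemma 5 and Remark 1 give a hyperbolic polynomial $\tilde P$ whose roots outside the circle are the eigenvalues of $A^{-p\ell}|_W$.

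Let $\lambda$ be an eigenvalue of $A^{-1}|_W$. Since $\tilde P(\lambda^{p\ell})=0$, it is an algebraic integer. Let $P$ be its minimal polynomial. Every root $\gamma$ of $P$ satisfies $\tilde P(\gamma^{p\ell})=0$, so $|\gamma|\ne1$.

If $|\gamma|>1$, then $\gamma^{p\ell}=(\lambda')^{p\ell}$ for an eigenvalue $\lambda'$ of $A^{-1}$. Since $p\ell$ is good, $\gamma=\lambda'$. Thus $P$ is hyperbolic and, its roots being simple, $P_+$ divides $\chi$. All roots of $\chi$ lie outside the circle, so $\mathcal M(P)\le\mu$. ∎

### 6.6 Derivation of Theorem 4 & Corollary 1

*Proof of Theorem 4.* Given a hyperbolic $P$, let $A^{-1}$ be the companion matrix of $P_+$, and let $B$ be a cyclic vector. This pair is arithmetic by Remark 1, and $|\det A|=1/\mathcal M(P)$. Theorem 1 gives a responsive regular bisimulation for every finite integer alphabet containing $\{0,1\}$. This proves all the lower bounds. The upper bound on $d^*$ follows from Theorem 3.

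Finally, suppose that a controllable system with alphabet $\mathcal U_N$, $N\ge87$, has a responsive regular bisimulation and $\mu<\mathcal L$. Then $65\mu<87$, so Theorem 2(i) gives an arithmetic quotient. Remark 1 yields a hyperbolic $P$ with $\mathcal M(P)\le\mu<\mathcal L$, which is impossible. ∎

*Proof of Corollary 1.* We may assume $|\det A|\ge1-10^{-8}$, decreasing $c$ in (ii) if necessary. Take $P$ from Theorem 3. By Theorem B(a), its roots are closed under inversion. None lies on the circle, so $\deg P=2\deg P_+\le2n$. Theorem B(c) now gives (ii).

If $A$ has real spectrum, all roots of $P$ are real, which contradicts Theorem B(b). If $A$ is rational, irreducibility forces $P$ to divide $\chi$. Then $P$ has no root inside the circle, which contradicts closure under inversion. This proves (i). ∎

## 7 Illustrative Examples

**Example 1.** Consider $x_{t+1}=ax_t+u_t$ with $0<a<1$ and alphabet $\mathcal U_N$, $N\ge65/a$. The closure of the forced responses is an interval, so the sufficient condition of [1] fails. By Theorem 2, a responsive regular bisimulation exists exactly when $1/a$ is a Pisot number, that is, an algebraic integer greater than one whose other conjugates lie in the open unit disc. Thus one exists for $a=1/2$ and $a=(\sqrt5-1)/2$, but none exists for $a=2/3$.

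**Example 2.** Let $\lambda_\pm=(5\pm\sqrt5)/2$ be the roots of $z^2-5z+5$, and let $N\ge236$. Neither root is a Pisot number, so neither system $x_{t+1}=x_t/\lambda_\pm+u_t$ has a responsive regular bisimulation. Their parallel connection,
$$A=\operatorname{diag}(1/\lambda_+,1/\lambda_-),\qquad B=[1\ \ 1]^T,$$
is arithmetic and has arbitrarily fine ones. The criterion therefore cannot be checked one mode at a time.

**Example 3.** In the standard basis, let $Ae_i=e_{i+1}$ for $i<n$, $Ae_n=ae_1$ and $B=e_1$. Use the alphabet $\mathcal U_N$, and take $a$ transcendental and slightly less than $1/(2N+1)$. The closure of the forced responses is a product of Cantor sets, so [1] provides a responsive regular bisimulation. There is no arithmetic quotient, since the eigenvalues are transcendental.

Here $N|\det A|=Na$ can be arbitrarily close to $1/2$. Hence in no dimension can the constant $65$ of Theorem 2 be replaced by a number below $1/2$.

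## 8 Conclusions

For invertible, Schur stable, controllable systems with alphabet $\mathcal U_N$, $N\ge65/|\det A|$, we characterized the existence of responsive and of arbitrarily fine regular bisimulations. Over all finite alphabets containing zero, a dimension-free determinant gap for responsive regular bisimulations of stable systems is equivalent to the hyperbolic case of Lehmer's conjecture.

We do not prove that conjecture. We also do not classify general alphabets when $|\det A|<1-10^{-8}$, or systems that are not Schur stable. The numerical constants have not been optimized.

## 9 Appendix

**Theorem A** ([17, Corollary 1.5]). Let finitely many vectors $w_j\in\mathbb C^d$ satisfy $\sum w_jw_j^*\le I$ and $|w_j|^2\le\delta$. For every positive integer $r$, they can be partitioned into $r$ parts, each satisfying
$$\Big\|\sum w_jw_j^*\Big\|\le(r^{-1/2}+\delta^{1/2})^2.$$
The cited statement assumes that the full sum equals $I$. The version above follows by adding short vectors.

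**Theorem B.** Let $P\in\mathbb Z[z]$ be monic and irreducible. Suppose that $\mathcal M(P)$, the product of the moduli of its roots outside the unit circle, exceeds one.

(a) (Smyth [23].) If $\mathcal M(P)<1.32$, the roots of $P$ are closed under inversion.

(b) (Schinzel [24].) If all roots are real, then $\mathcal M(P)\ge\big(\frac{1+\sqrt5}{2}\big)^{(\deg P)/2}$.

(c) (Dobrowolski [25].) If $\deg P\le d$ and $d\ge6$, then $\log\mathcal M(P)\ge c(\log\log d/\log d)^3$ for an absolute $c>0$.
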